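# Infinite-Time Relaxation for Semilinear Inclusions: Surjective Semigroups and Exact Error Rates in the Self-Adjoint Parabolic Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ingalls, Sontag and Wang proved that a relaxed trajectory of a Lipschitz differential inclusion in a separable Banach space can be followed by an ordinary trajectory over a noncompact interval, within any positive continuous error function, if the initial value may be moved. We extend their theorem to inclusions $\dot x\in Ax+F(t,x)$ in which $A$ generates a semigroup of surjective operators and $F$, whose values may be unbounded, has an Osgood modulus near the trajectory. Surjectivity is necessary if, at some positive time, the semigroup is injective, compact, or has closed range. For an unbounded self-adjoint generator with compact resolvent, we determine exactly which error functions are attainable on $[0,\infty)$ for all time-dependent $L$-Lipschitz maps $F$. The answer depends on the spectral gaps of length at least $2L$, and a gap of length exactly $2L$ costs a factor $\sqrt{1+t}$. Under a gap condition, we give an application to output stability.

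# 1 Introduction

Many controlled partial differential equations can be written as

$$\dot x(t)\in Ax(t)+F(t,x(t)), \tag{1.1}$$

where $A$ generates a strongly continuous semigroup $S(t)$ on a separable Banach space $X$ and $F$ has closed values. Limiting arguments lead from (1.1) to the relaxed inclusion

$$\dot x(t)\in Ax(t)+\operatorname{clco}F(t,x(t)), \tag{1.2}$$

in which the values are replaced by their closed convex hulls. To return to the original system, one has to approximate solutions of (1.2) by solutions of (1.1). On compact intervals this is the Filippov–Ważewski theorem. It has versions for arbitrary semigroups [5, 7], for Kamke moduli [14], and for unbounded values [11].

On a noncompact interval $[0,T)$, one is given a solution $z$ of (1.2) and a continuous function $r>0$, and seeks a solution $\gamma$ of (1.1) with

$$|\gamma(t)-z(t)|\le r(t)\qquad\forall\,t\in[0,T). \tag{1.3}$$

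Ingalls, Sontag and Wang solved this problem for every $r$ when $A=0$ and $F$ is Lipschitz and integrably bounded on bounded sets. They treated finite dimensions in [9] and separable Banach spaces in [10, Theorem 3.1]. They also showed that $\gamma(0)=z(0)$ cannot be required. Later work covers hybrid inclusions [3], Stieltjes inclusions [12], and relaxation of infinite-horizon optimal control problems [4]. The construction of [9, 10] solves the inclusion backward in time, which an unbounded generator may not permit.

This note gives three results on (1.3).

* The conclusion of [10] holds for every $r$ if the operators $S(t)$ are onto and $F$ has an Osgood modulus near $z$ (Theorem 3.1). The semigroup need not be injective, and the values of $F$ need not be bounded.
* Both conditions are necessary for such a theorem, provided that $\dim X\ge2$, the modulus is concave, and some $S(t_0)$ with $t_0>0$ is injective, compact, or has closed range (Corollary 4.3).
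* Let $-A$ be self-adjoint with compact resolvent and eigenvalues $\lambda_1\le\lambda_2\le\cdots\to\infty$, and put $\lambda_0=-\infty$. Then (1.3) can be achieved on $[0,\infty)$ for all $L$-Lipschitz $F$ *if and only if* $r$ dominates a positive multiple of one of the functions

$$\mu_n(t)=\begin{cases}e^{-(\lambda_{n+1}-L)t}&\text{if }\lambda_{n+1}-\lambda_n>2L,\\[2pt] \sqrt{1+t}\;e^{-(\lambda_{n+1}-L)t}&\text{if }\lambda_{n+1}-\lambda_n=2L.\end{cases} \tag{1.4}$$

The last statement is Theorem 3.2. For the Laplacian on $(\mathbb R/2\pi\mathbb Z)^3$, it gives every exponential decay rate when $L\le3/2$. When $L>3/2$, even a bounded error cannot be guaranteed. The counterexamples behind this theorem are time-dependent and nonlocal in space.

The constant $2L$ is familiar from inertial manifolds, which exist under the strict condition $\lambda_{n+1}-\lambda_n>2L$; see [13] and the survey [16]. We borrow two devices from that theory: the indefinite quadratic form of the cone condition, and the rotation of neighbouring modes in [6, Lemma 1.2]. To our knowledge, the classification (1.4), including its critical case, is new.

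Stability questions motivated [9, 10]. In Section 5 we carry the finite-dimensional output stability result of [10] over to parabolic inclusions with a suitable spectral gap.

# 2 Preliminaries

Throughout, $X$ is a real separable Banach space, $B(\xi,\rho)$ is a closed ball, $d$ is the distance from a point to a set, and $d_H$ is the Hausdorff distance. Let $0<T\le\infty$, and let $F$ map $[0,T)\times X$ to the nonempty closed subsets of $X$. We write

$$(S*f)(t)=\int_0^tS(t-s)f(s)\,ds.$$

**Definition 2.1** A *pair* $(x,f)$ consists of a locally Bochner integrable function $f$ and a function $x$ with $x(t)=S(t)x(0)+(S*f)(t)$. We call $x$ a *solution* if it belongs to a pair with $f(t)\in F(t,x(t))$ a.e. We call it a *relaxed solution* if the same holds with $\operatorname{clco}F$ in place of $F$. The *defect* of a pair on $[0,b]$ is

$$D_b(x,f)=\int_0^b d\big(f(t),F(t,x(t))\big)\,dt.$$

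**Definition 2.2** A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. It is an *Osgood modulus* if $\int_0^1ds/\omega(s)=\infty$.

Given a relaxed solution $z$ on $[0,T)$ and a modulus $\omega$, we use the following hypotheses.

**(H1)** $F$ is measurable for the product of the Lebesgue and Borel $\sigma$-fields.

**(H2)** There are a continuous function $\rho>0$ and a nonnegative $k\in L^1_{\rm loc}[0,T)$ such that, for a.e. $t$,
$$d_H(F(t,\xi),F(t,\eta))\le k(t)\,\omega(|\xi-\eta|)\qquad\forall\,\xi,\eta\in B(z(t),\rho(t)).$$

**(H3)** The function $t\mapsto d(0,F(t,z(t)))$ is locally integrable.

By (H1), $t\mapsto F(t,y(t))$ is measurable for every continuous $y$. The next lemma collects three known facts. A subset of $L^1$ is *decomposable* if it contains $1_Ef+1_{E^c}g$ whenever it contains $f$ and $g$ and $E$ is measurable.

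**Lemma 2.3** Let $G$ be a measurable map on $[a,b]$ with nonempty closed values in $X$.

(a) For measurable $f$ and measurable $\theta>0$, there is a measurable selection $g$ of $G$ with $|g(t)-f(t)|<d(f(t),G(t))+\theta(t)$.

(b) If $G$ has an integrable selection, then every integrable selection of $\operatorname{clco}G$ is an $L^1$ limit of convex combinations of integrable selections of $G$.

(c) Every lower semicontinuous map from a separable metric space to the nonempty closed decomposable subsets of $L^1([a,b],X)$ has a continuous selection. □

Part (a) follows from a Castaing representation of $G$. Part (b) is [8, Theorem 1.5], and part (c) is [2, Theorem 3]. We also need the usual chattering lemma.

**Lemma 2.4** Let $(z,f)$ be a pair with $f(t)\in\operatorname{clco}F(t,z(t))$ a.e., and assume (H1) and (H3). For $0\le a<b<T$ and $\theta>0$, there is an integrable selection $v$ of $F(\cdot,z(\cdot))$ on $[a,b]$ such that $h=(v-f)1_{[a,b]}$ satisfies $\max_{[0,b]}|S*h|\le\theta$.

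*Proof.* The map $h\mapsto S*h$ is bounded from $L^1([0,b],X)$ to $C([0,b],X)$. By (H3) and Lemma 2.3(a),(b), it therefore suffices to approximate a finite convex combination $\sum\alpha_ig_i$ of integrable selections.

Divide $[a,b]$ into $N$ equal cells, and divide each cell in the proportions $\alpha_i$. Let $\chi_i$ be the indicator of the union of the $i$th parts, and put $v=\sum\chi_ig_i$. As $N\to\infty$,
$$\max_{a\le t\le b}\Big|\int_a^t(\chi_i(s)-\alpha_i)S(t-s)g(s)\,ds\Big|\to0$$
for every integrable $g$. For continuous $g$, this holds because $S(t-s)g(s)$ is uniformly continuous on $a\le s\le t\le b$ and $\chi_i-\alpha_i$ has mean zero on each cell. The general case follows by density. ∎

The next two lemmas replace the backward flow. We call $S$ *surjective* if every $S(t)$ is onto.

**Lemma 2.5** Let $S$ be surjective and $b>0$. There is $C\ge1$ with the following property. If $0<c\le b$ and $h\in L^1$ vanishes outside $[0,c]$, then there is a pair $(w,h)$ with $w=0$ on $[c,\infty)$ and
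$$\sup|w|\le C\min\Big\{\|h\|_{L^1},\ \max_{[0,c]}|S*h|\Big\}.$$

*Proof.* Apply the open mapping theorem to $S(b)=S(c)S(b-c)$. It gives a constant $C_0$, independent of $c$, such that each $\eta$ equals $S(c)\zeta$ for some $\zeta$ with $|\zeta|\le C_0|\eta|$. Take $\eta=(S*h)(c)$ and $w=S*h-S(\cdot)\zeta$. ∎

**Lemma 2.6** Let $S$ be surjective, and assume (H1) and (H2) with an Osgood modulus. For $0<b<T$ and $\varepsilon>0$, there is $\delta=\delta(b,\varepsilon)>0$ with the following property. Let $(y,f)$ be a pair on $[0,T)$ with $|y-z|\le\rho/2$ on $[0,b]$ and $D_b(y,f)<\delta$. Then, for every $\delta'>0$, there is a pair $(x,g)$, equal to $(y,f)$ on $(b,T)$, such that
$$\sup|x-y|\le\varepsilon,\qquad\|g-f\|_{L^1}\le\varepsilon,\qquad D_b(x,g)<\delta'.$$

*Proof.* We use a stepwise scheme of Tonelli type, running from right to left. We may assume $\varepsilon\le\frac12\min_{[0,b]}\rho$. With $C$ from Lemma 2.5, choose $\delta<\varepsilon/(2C)$ so that
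$$\int_{2C\delta}^{\varepsilon}\frac{ds}{\omega(s)}>C\int_0^bk.$$
Put $e(t)=d(f(t),F(t,y(t)))+\delta/b$, so that $\int_0^be<2\delta$. Divide $[0,b]$ into equal intervals $I_j=[t_{j-1},t_j]$, $1\le j\le N$, and define
$$U_N=2C\delta,\qquad U_{j-1}=U_j+C\omega(U_j)\int_{I_j}k.$$
Since $\omega$ is nondecreasing, $\int_{U_j}^{U_{j-1}}ds/\omega(s)\le C\int_{I_j}k$. Summing over $j$ shows that every $U_j$ is less than $\varepsilon$.

For $j=N,\dots,1$ we construct pairs $(w_j,h_j)$ such that $h_j$ vanishes outside $I_j$, $w_j$ vanishes on $[t_j,\infty)$, and
$$|h_j|\le e+k\,\omega(U_j)\ \text{ on }I_j,\qquad\sup|w_j|\le C\|h_j\|_{L^1}.$$
Suppose this has been done for all indices greater than $j$. Then $W_j=\sum_{i>j}w_i$ satisfies
$$\sup|W_j|\le C\sum_{i>j}\|h_i\|_{L^1}\le2C\delta+\sum_{i>j}(U_{i-1}-U_i)=U_j. \tag{2.1}$$
By (H2) and Lemma 2.3(a), the map $F(t,y(t)+W_j(t))$ has a measurable selection $g$ on $I_j$ with $|g-f|\le e+k\,\omega(U_j)$. Set $h_j=(g-f)1_{I_j}$, and take $w_j$ from Lemma 2.5 with $c=t_j$.

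Let $x=y+W_0$ and $g=f+\sum h_j$. Estimate (2.1) with $j=0$ gives the first two bounds. On $I_j$ we have $x=y+W_j+w_j$, because $w_i$ vanishes there for $i<j$. Hence
$$D_b(x,g)\le\omega\Big(C\max_j\int_{I_j}\big(e+k\,\omega(\varepsilon)\big)\Big)\int_0^bk,$$
which tends to zero as $N\to\infty$. ∎

**Definition 2.7** In the *parabolic case*, $X$ is an infinite-dimensional Hilbert space and $A$ is a self-adjoint generator with compact resolvent. We fix an orthonormal basis with $Ae_i=-\lambda_ie_i$ and $\lambda_1\le\lambda_2\le\cdots\to\infty$, and we put $\lambda_0=-\infty$. Given $L>0$, let
$$\mathcal G=\{n\ge0:\lambda_{n+1}-\lambda_n\ge2L\}.$$
Thus $0\in\mathcal G$. For $n\in\mathcal G$, define $\mu_n$ by (1.4), and let $P_n$ be the orthogonal projection onto $\operatorname{span}(e_1,\dots,e_n)$, with $P_0=0$.

In the parabolic case,
$$h\mapsto S*h\quad\text{is compact from }L^2([0,b],X)\text{ to }C([0,b],X). \tag{2.2}$$
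Indeed, the Arzelà–Ascoli theorem applies to the first $N$ coordinates. For large $N$, the remaining part has norm at most $(2\lambda_{N+1})^{-1/2}\|h\|_{L^2}$.

The constant in the following estimate does not depend on the length of the interval, even when the gap equals $2L$.

**Lemma 2.8** In the parabolic case, let $n\in\mathcal G$ and suppose that $\lambda_{n+1}=L$. Write $P=P_n$ and $Q=I-P$. Let $\varphi\ge0$ be continuous, and let $(w,g)$ be a pair on $[0,b]$ with
$$Qw(0)=0,\qquad Pw(b)=0,\qquad|g|\le L|w|+\varphi\ \text{ a.e.}$$
Then, with $C$ depending only on $L$ and $\lambda_n$,
$$|w(t)|\le C\mu_n(t)\int_0^b\varphi\,\mu_n\qquad\forall\,t\in[0,b].$$

*Proof.* By radial truncation, write $g=g^1+g^2$ with $|g^1|\le L|w|$ and $|g^2|\le\varphi$. Put $J=Q-P$ and $u=g^1-LJw$. The inequality $|g^1|\le L|w|$ becomes
$$\langle Jw,u\rangle\le-\frac{|u|^2}{2L}. \tag{2.3}$$
In terms of the coordinates $w_i=\langle w,e_i\rangle$, define
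$$a_+=\sum_{i>n}(\lambda_i-L)w_i^2\ge0,\qquad a_-=\sum_{i\le n}(-\lambda_i-L)w_i^2\ge0.$$
Each coordinate satisfies $\frac12(w_i^2)'=-\lambda_iw_i^2+w_ig_i$. Integrate these equations and sum them. Monotone convergence shows that $a_+$ is integrable. It follows that $|Qw|^2$ and $|Pw|^2$ are absolutely continuous, with
$$\tfrac12(|Qw|^2)'=-a_++\langle Qw,u+g^2\rangle,\qquad\tfrac12(|Pw|^2)'=a_-+\langle Pw,u+g^2\rangle. \tag{2.4}$$
Let $\Theta=\int_0^b\varphi|w|$. Subtract the second identity from the first and integrate over $[0,b]$. By (2.3) and the boundary conditions,
$$\tfrac12|w(0)|^2+\int_0^b\Big(a_++a_-+\frac{|u|^2}{2L}\Big)\le\Theta. \tag{2.5}$$

Now add the identities (2.4) and integrate over $[0,t]$. With $M(t)=\max_{[0,t]}|w|$, estimate (2.5) and the Cauchy–Schwarz inequality give
$$\tfrac12|w(t)|^2\le2\Theta+M(t)\sqrt{2Lt\Theta}.$$
The right side is nondecreasing, so it also bounds $\frac12M(t)^2$. Hence $M(t)^2\le8(1+Lt)\Theta$.

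If the gap exceeds $2L$, this can be improved. Integrating the difference of the identities over $[0,t]$ gives $|Qw(t)|^2\le|Pw(t)|^2+2\Theta$. For $n=0$ we have $Pw=0$. For $n\ge1$ we have $a_-\ge\kappa|Pw|^2$ with $\kappa=-\lambda_n-L>0$. Integrating the second identity over $[t,b]$ and using (2.5), we obtain
$$\tfrac12|Pw(t)|^2\le\int_0^b|Pw||u|+\Theta\le\big(1+\sqrt{2L/\kappa}\big)\Theta.$$

In all cases, therefore, $|w(t)|\le C_1\mu_n(t)\sqrt\Theta$. Multiplying by $\varphi$ and integrating gives $\sqrt\Theta\le C_1\int_0^b\varphi\mu_n$. Take $C=C_1^2$. ∎

# 3 Approximation on Noncompact Intervals

The first of the two main results allows every error function.

**Theorem 3.1** *Let $S$ be surjective, let $0<T\le\infty$, and let $z$ be a relaxed solution on $[0,T)$. Assume (H1)–(H3) with an Osgood modulus. Then, for every continuous $r:[0,T)\to(0,\infty)$, there is a solution $\gamma$ of (1.1) on $[0,T)$ such that*
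$$|\gamma(t)-z(t)|\le r(t)\qquad\forall\,t\in[0,T).$$

The case $A=0$, $\omega(s)=s$, $\rho\equiv1$ contains [10, Theorem 3.1]. The theorem also covers all strongly continuous groups, such as the wave and Schrödinger groups, and the noninjective left translation semigroup on $L^2(0,\infty)$.

*Proof.* As in [9, 10], we advance through an increasing sequence of intervals and make summable corrections to the past. We may assume $r\le\rho/2$. Let $(z,f)$ be a pair with $f(t)\in\operatorname{clco}F(t,z(t))$ a.e. Choose $0=T_0<T_1<\cdots$ with $T_m\to T$. For $m\ge1$, put
$$\varepsilon_m=2^{-m-1}\min\Big\{1,\min_{[0,T_m]}r\Big\},\qquad\delta_m=\min\{2^{-m},\delta(T_m,\varepsilon_m)\}.$$
Starting from $(x_0,f_0)=(z,f)$, we construct pairs $(x_m,f_m)$ on $[0,T)$ such that:

1. $(x_m,f_m)=(z,f)$ on $(T_m,T)$;
2. $D_{T_m}(x_m,f_m)<\delta_{m+1}$;
3. for $m\ge1$, $|x_m-x_{m-1}|\le2^{-m}r$ on $[0,T)$ and $\int_0^{T_{m-1}}|f_m-f_{m-1}|\le2^{-m}$.

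Suppose that stage $m-1$ is complete, and let $0<\theta\le\varepsilon_m$. Apply Lemma 2.4 on $[T_{m-1},T_m]$, and then Lemma 2.5 with $c=T_m$. This gives a pair $(w,h)$ with $\sup|w|\le\theta$ and $w=0$ from time $T_m$ on. Moreover, $h$ vanishes outside $[T_{m-1},T_m]$, and $f+h\in F(t,z(t))$ a.e. on that interval.

Put $y=x_{m-1}+w$. Then $|y-z|\le r$, and (H2) gives
$$D_{T_m}(y,f_{m-1}+h)\le D_{T_{m-1}}(x_{m-1},f_{m-1})+\omega(\theta)\int_0^{T_m}k.$$
For small $\theta$, the right side is less than $\delta_m$. Apply Lemma 2.6 to this pair with $b=T_m$, $\varepsilon=\varepsilon_m$ and $\delta'=\delta_{m+1}$. The resulting pair $(x_m,f_m)$ has properties 1–3.

By property 3, $x_m$ converges locally uniformly to a function $\gamma$ with $|\gamma-z|\le r$, and $f_m$ converges in $L^1_{\rm loc}$ to some $g$. Thus $(\gamma,g)$ is a pair. For fixed $b<T$ and all large $m$,
$$D_b(\gamma,g)\le\delta_{m+1}+\int_0^b|g-f_m|+\omega\Big(\max_{[0,b]}|\gamma-x_m|\Big)\int_0^bk.$$
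The right side tends to zero. Since $F$ has closed values, $g(t)\in F(t,\gamma(t))$ a.e. ∎

In the parabolic case the semigroup is not surjective. The second result identifies the error functions that remain attainable.

**Theorem 3.2** *In the parabolic case, let $L>0$ and let $r:[0,\infty)\to(0,\infty)$ be continuous. The following are equivalent.*

*(a) Whenever $F$ and a relaxed solution $z$ on $[0,\infty)$ satisfy (H1) and (H3), and $F(t,\cdot)$ is $L$-Lipschitz for $d_H$ on $B(z(t),r(t))$ for a.e. $t$, there is a solution $\gamma$ of (1.1) with $|\gamma-z|\le r$ on $[0,\infty)$.*

*(b) There is $n\in\mathcal G$ such that $\inf_{t\ge0}r(t)/\mu_n(t)>0$.*

*If (b) holds, one can choose $\gamma$ with $\gamma(0)-z(0)\in\operatorname{span}(e_1,\dots,e_n)$. If (b) fails, then (a) fails for $z=0$ and a map $F$ which is globally $L$-Lipschitz in the state and whose values have at most two points.*

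*Proof.* We prove here that (b) implies (a). The converse is Example 4.4.

For $\beta\in\mathbb R$, multiplying pairs by $e^{\beta t}$ replaces $A$, $F$ and $r$ by
$$A+\beta I,\qquad e^{\beta t}F(t,e^{-\beta t}\xi),\qquad e^{\beta t}r(t). \tag{3.1}$$
This preserves $L$, $\mathcal G$ and both statements. We may therefore assume $\lambda_{n+1}=L$, so that $\mu_n$ is $1$ or $\sqrt{1+t}$. We may also assume that $F(t,\cdot)$ is globally $L$-Lipschitz. To arrange this, compose it with the nearest-point projection onto $B(z(t),r(t))$, which is nonexpansive and depends continuously on $t$.

Write $P=P_n$. For $b>0$, define a linear operator $K_b$ by
$$K_bg=S*g-S(\cdot)\zeta,\qquad\text{where }\zeta\in PX,\quad S(b)\zeta=P(S*g)(b).$$
Then $(K_bg,g)$ is a pair satisfying the boundary conditions of Lemma 2.8. As a map into $C([0,b],X)$, the operator $K_b$ is bounded on $L^1$ and, by (2.2), compact on $L^2$.

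*Step 1: chattering.* Fix $\theta>0$. For each $m\ge1$, apply Lemma 2.4 on $[m-1,m]$. Call the resulting increment $h_m$, and put $w_m=K_mh_m$ on $[0,\infty)$. We can make $\max_{[0,m]}|w_m|$ arbitrarily small. Since $Pw_m(m)=0$, we also have $|w_m(t)|\le e^{-L(t-m)}|w_m(m)|$ for $t\ge m$. We can thus arrange that $|w_m(t)|\le2^{-m}\theta e^{-Lt}$ for all $t$.

With $y=z+\sum w_m$, we obtain a pair $(y,v)$ such that
$$v(t)\in F(t,z(t))\ \text{a.e.},\qquad|y(t)-z(t)|\le\theta e^{-Lt},\qquad y(0)-z(0)\in PX.$$
Put $\varphi(t)=2L\theta e^{-Lt}$. Then, for a.e. $t$ and all $\xi$,
$$d\big(v(t),F(t,y(t)+\xi)\big)\le L|\xi|+\varphi(t)/2.$$

*Step 2: a continuous selection.* For $w\in C([m-1,m],X)$, let $\Gamma_m(w)$ be the set of $g\in L^1([m-1,m],X)$ such that, almost everywhere,
$$v+g\in F(t,y+w),\qquad|g|<L|w|+\varphi.$$
This set is decomposable, and it is nonempty by Lemma 2.3(a).

To prove lower semicontinuity, let $g\in\Gamma_m(w)$ and let $w^j\to w$ uniformly. Choose measurable $g^j$ with $v+g^j\in F(t,y+w^j)$ and $|g^j-g|\le L|w^j-w|+1/j$. On the set where $|g^j|\ge L|w^j|+\varphi$, replace $g^j$ by a fixed member of $\Gamma_m(w^j)$. At almost every $t$, this replacement occurs for only finitely many $j$. The modified functions lie in $\Gamma_m(w^j)$ and converge to $g$ in $L^1$ by bounded convergence.

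The $L^1$ closure of $\Gamma_m$ is again lower semicontinuous with decomposable values. By Lemma 2.3(c), it has a continuous selection. Joining these selections over the unit intervals defines a map $\Psi$, continuous from $C([0,N],X)$ to $L^1([0,N],X)$ for every positive integer $N$, such that
$$v+\Psi(w)\in F(t,y+w),\qquad|\Psi(w)|\le L|w|+\varphi\quad\text{a.e.} \tag{3.2}$$
The restriction of $\Psi(w)$ to $[m-1,m]$ depends only on that of $w$.

*Step 3: fixed points.* By (3.2), the continuous map $K_N\Psi$ sends bounded subsets of $C([0,N],X)$ to relatively compact sets. If $w=sK_N\Psi(w)$ with $0\le s\le1$, Lemma 2.8 applies to $(w,s\Psi(w))$ and gives
$$|w(t)|\le C\mu_n(t)\int_0^\infty\varphi\mu_n=C'\theta\mu_n(t). \tag{3.3}$$
Here $C'$ is independent of $N$, $s$ and $\theta$. Schaefer's fixed point theorem now yields $w^N=K_N\Psi(w^N)$ satisfying (3.3).

*Step 4: passage to the limit.* The vectors $w^N(0)$ are bounded in the finite-dimensional space $PX$. The functions $\Psi(w^N)$ are uniformly bounded on each bounded interval. By (2.2) and a diagonal argument, a subsequence of $w^N$ converges locally uniformly to some $w$. By continuity of $\Psi$, $(w,\Psi(w))$ is a pair.

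Thus $\gamma=y+w$ is a solution, by (3.2). It satisfies $\gamma(0)-z(0)\in PX$ and $|\gamma-z|\le(1+C')\theta\mu_n$. By (b), this bound is at most $r$ when $\theta$ is small. ∎

# 4 Examples

The examples below establish the necessity statements. In each of them the relaxed solution is $z=0$.

We use the following observation. If $(x,f)$ is a pair and $x$ vanishes on an interval, then $f=0$ a.e. on that interval. Indeed, $\frac1s\int_t^{t+s}S(t+s-u)f(u)\,du$ vanishes there, and it tends to $f(t)$ at Lebesgue points as $s\downarrow0$.

The first example adapts that of Pliś [15] to an arbitrary generator.

**Example 4.1** Let $\dim X\ge2$, and let $\omega$ be a concave modulus which is not Osgood. Choose $p\in D(A^*)$ with $|p|=1$, and choose $a,b\in X$ with
$$a\ne0,\qquad\langle p,a\rangle=0,\qquad\langle p,b\rangle=1+|A^*p|/\omega(1).$$
Let $F(\xi)=\{\omega(|\xi|)b+a,\ \omega(|\xi|)b-a\}$. Since $\omega$ is subadditive, (H1)–(H3) hold.

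Suppose that a solution $x$, with forcing $f$, satisfies $|x|\le\varepsilon\le1$ on $[0,1]$. The function $\ell=\langle p,x\rangle$ is absolutely continuous, with $\dot\ell=\langle A^*p,x\rangle+\langle p,f\rangle$; see [1]. Concavity gives $|x|\le\omega(|x|)/\omega(1)$, so
$$\dot\ell\ge\omega(|x|)\ge\omega(|\ell|).$$
Since $0\notin F(0)$, the solution vanishes on no interval. Hence $\ell$ is strictly increasing and has at most one zero. Integrating $\dot\ell/\omega(|\ell|)\ge1$ on the intervals where $\ell\neq0$ gives $1\le2\int_0^\varepsilon ds/\omega(s)$. This is false for small $\varepsilon$. □

The second example uses the fact, also exploited in [9, 10], that chattering makes a certain integral strictly positive. Here that integral multiplies a vector which no change of initial value can cancel. Write $R(t)=S(t)X$.

**Example 4.2** Suppose that the ranges $R(t)$, $t>0$, are not all equal, and let $L>0$. If $R(\sigma)=R(2\sigma)$, the semigroup law gives $R(t)=R(\sigma)$ for all $t\ge\sigma$. Hence $R(\sigma)\ne R(2\sigma)$ for all sufficiently small $\sigma$. Fix such a $\sigma$ with $S(2\sigma)\ne0$, and put $\tau=2\sigma$.

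Choose $a=S(\tau)a_0\ne0$, and choose $v$ with $S(\sigma)v\notin R(\tau)$. Scale $v$ so that $|S(s)v|\le L$ for $0\le s\le\sigma$. Define
$$F(t,\xi)=\begin{cases}\{|\xi|S(t-\sigma)v+a,\ |\xi|S(t-\sigma)v-a\},&\sigma\le t\le\tau,\\ \{0\},&\text{otherwise.}\end{cases}$$
This map is $L$-Lipschitz in $\xi$, and $z=0$ is a relaxed solution. Every solution on $[0,\tau]$ satisfies, for some measurable $u$ with values $\pm1$,
$$x(\tau)=S(\tau)\Big(x(0)+\int_\sigma^\tau u(s)S(\tau-s)a_0\,ds\Big)+\Big(\int_\sigma^\tau|x(s)|\,ds\Big)S(\sigma)v.$$
The last integral is positive, by the observation above. Consequently,
$$x(\tau)=S(\tau)\eta+c\,S(\sigma)v\notin R(\tau)\qquad\text{for some }\eta\in X,\ c>0. \tag{4.1}$$

Take $T=\tau$ and $r(t)=\tau-t$. A solution with $|x|\le r$ would have bounded forcing, so it would extend to $[0,\tau]$ with $x(\tau)=0$. This contradicts (4.1).

If $X$ is reflexive and the operators $S(t)$ are injective, approximation also fails for $T=\infty$. For each integer $j\ge1$, the set $S(j+\tau)B(0,j)$ is weakly compact and does not contain $S(j+\sigma)v$. Let $d_j>0$ be its distance from that vector, and choose $r$ with $r(\tau+j)=d_j/j$. By (4.1), every solution satisfies $|x(\tau+j)|\ge c\,d_j>r(\tau+j)$ for large $j$. □

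**Corollary 4.3** *Let $\dim X\ge2$, and let $\omega$ be a concave modulus. Suppose that, for some $t_0>0$, the operator $S(t_0)$ is injective, compact, or has closed range. Then the conclusion of Theorem 3.1 holds for all $T\in(0,\infty]$, all $F$ and $z$ satisfying (H1)–(H3) with this modulus, and all $r$, if and only if $S$ is surjective and $\omega$ is Osgood.*

*Proof.* Sufficiency is Theorem 3.1. Conversely, Example 4.1 shows that $\omega$ must be Osgood. By concavity, every $L$-Lipschitz map satisfies (H2) with $\rho\equiv1/2$. Example 4.2 then shows that all the ranges $R(t)$, $t>0$, equal one subspace $Y$. This subspace is dense, by strong continuity.

If $R(t_0)$ is closed, then $Y=X$. In general, $R(t_0)=R(2t_0)$ gives $X=Y+\ker S(t_0)$, which settles the injective case. If $S(t_0)$ is compact, the same identity shows that it induces a compact surjection of $X/\ker S(t_0)$ onto itself. That quotient is then finite-dimensional, so $R(t_0)$ is closed. ∎

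We do not decide the remaining case, in which all the ranges coincide with a proper dense subspace. The next example completes the proof of Theorem 3.2.

**Example 4.4** In the parabolic case, suppose that condition (b) of Theorem 3.2 fails. Since $r$ is positive and continuous,
$$\liminf_{t\to\infty}r(t)/\mu_n(t)=0\qquad\forall\,n\in\mathcal G. \tag{4.2}$$
The operators $S(t)$, $t>0$, are injective and not onto, so their ranges are not all equal. Define $F$ on $[0,\tau]$ as in Example 4.2. Finite combinations of the $e_i$ belong to $R(\tau)$. By (4.1), every solution therefore has infinitely many nonzero coordinates $x_i(\tau)=\langle x(\tau),e_i\rangle$.

For $t>\tau$, we put $F(t,\xi)=\{\Phi(t)\xi\}$, where $\Phi(t)$ is linear and $\|\Phi(t)\|\le L$. It suffices to choose $\Phi$ so that every solution of
$$\dot x=Ax+\Phi(t)x,\qquad|x(t)|\le r(t), \tag{4.3}$$
on $[\tau,\infty)$ has only finitely many nonzero coordinates at time $\tau$.

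If $\mathcal G$ is infinite, take $\Phi=0$. Then $|x_i(\tau)|\le e^{\lambda_i(t-\tau)}r(t)$ for all $t\ge\tau$. Applying (4.2) with $\lambda_{n+1}-L>\lambda_i$ gives $x_i(\tau)=0$ for every $i$.

Now let $\mathcal G$ be finite, with largest element $n$. By (3.1), we may assume $\lambda_{n+1}=L$. There are two cases.

* In the *strict case*, $\lambda_n<-L$ and $\liminf r(t)=0$. Put $m=n+1$.
* In the *critical case*, $\lambda_n=-L$ and $\liminf r(t)/\sqrt t=0$. Put $m=n$.

Let $E_N=\operatorname{span}(e_m,\dots,e_N)$ and $E=\bigcup_NE_N$. Call $\Phi$ *admissible* on a compact interval if it is piecewise continuous, $\|\Phi(t)\|\le L$, and there is an $N$ such that every $\Phi(t)$ maps into $E_N$ and vanishes on $E_N^\perp$. For initial values in $E$, the adjoint equation
$$\dot p=-Ap-\Phi(t)^*p \tag{4.4}$$
is then a finite-dimensional equation whose solutions stay in $E$. Along solutions of (4.3) and (4.4), the product $\langle p,x\rangle$ is constant.

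*Claim.* Given $t_0\ge\tau$, $p_0\in E$ and $\varepsilon>0$, there are $t_*\ge t_0+1$ and an admissible $\Phi$ on $[t_0,t_*]$ such that (4.3) on this interval implies $|\langle p_0,x(t_0)\rangle|\le\varepsilon$.

Assume the claim for the moment, and enumerate the pairs of integers $(i,j)$ with $i\ge m$ and $j\ge1$. At the stage belonging to $(i,j)$, suppose that $\Phi$ is defined on $[\tau,t_0]$. Solve (4.4) from $p(\tau)=e_i$, and extend $\Phi$ by applying the claim with $p_0=p(t_0)$ and $\varepsilon=1/j$. This defines $\Phi$ on $[\tau,\infty)$. Every solution of (4.3) then has $|x_i(\tau)|\le1/j$ for all $i\ge m$ and all $j$, as required.

We prove the claim in three steps. The condition $t_*\ge t_0+1$ can always be met by continuing with $\Phi=0$.

*Step 1: removing the high modes.* Suppose that $p_0\in E_N$ with $N>n+1$. As in [6, Lemma 1.2], use the rotation
$$-\Phi^*p=L\,(p_Ne_{N-1}-p_{N-1}e_N). \tag{4.5}$$
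The coordinates $(p_{N-1},p_N)$ then solve a linear system with matrix
$$\begin{pmatrix}\lambda_{N-1}&L\\-L&\lambda_N\end{pmatrix}.$$
Its eigenvalues are nonreal, since $\lambda_N-\lambda_{N-1}<2L$. Thus $p_N$ vanishes at some later time, at which $p\in E_{N-1}$. We repeat this finitely many times. Since $\langle p,x\rangle$ is conserved, it suffices to prove the claim for $p_0\in E_{n+1}$.

*Step 2: waiting.* Take $\Phi\xi=L\langle\xi,e_{n+1}\rangle e_{n+1}$, which keeps $x_{n+1}$ constant. In the strict case $p_0=c\,e_{n+1}$, so $|\langle p_0,x(t_0)\rangle|\le|c|\,r(t)$ at every later time $t$. Waiting until $r(t)$ is small proves the claim.

In the critical case $p_0=c'e_n+c\,e_{n+1}$ and $\dot x_n=Lx_n$. Hence
$$|\langle p_0,x(t_0)\rangle|\le|c'|e^{-L(t-t_0)}r(t)+|c|\,|x_{n+1}(t)|.$$
The first term is at most $\varepsilon/2$ for a suitable $t$. Restarting at that time, we see that it remains to prove the claim in the critical case for $p_0=e_{n+1}$.

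*Step 3: the critical gap.* We work in the coordinates $(p_n,p_{n+1})$, in which $-A=LJ$ with $J=\operatorname{diag}(-1,1)$. For $\ell>9/L$, put $\kappa=\frac13\sqrt{L/\ell}$ and define
$$p(t_0+s)=\Big(\kappa s,\ \sqrt{1+s/\ell+\kappa^2s^2}\Big),\qquad0\le s\le\ell.$$
Then $p(t_0)=e_{n+1}$. Also $\langle Jp,p\rangle=1+s/\ell$, so $2\langle\dot p,Jp\rangle=1/\ell$. Since $1/(2\ell)\le\kappa$,
$$|\dot p|^2\le\kappa^2+\Big(\frac1{2\ell}+\kappa\Big)^2\le5\kappa^2\le\frac L\ell.$$
It follows that
$$|\dot p-LJp|^2=|\dot p|^2-L/\ell+L^2|p|^2\le L^2|p|^2.$$
Therefore the formula $-\Phi^*\xi=\langle\xi,p\rangle(\dot p-LJp)/|p|^2$ defines an admissible $\Phi$ for which $p$ solves (4.4).

At time $t_1=t_0+\ell$ we have $p(t_1)=(\alpha,\sqrt{2+\alpha^2})$, where $\alpha=\frac13\sqrt{L\ell}>1$. Put $q(t_1)=(\alpha,\alpha-1/\alpha)$. Then $|p(t_1)-q(t_1)|\le2/\alpha$. Since $\liminf r(t)/\sqrt t=0$, we can choose $\ell$ so that $2r(t_1)/\alpha\le\varepsilon/2$.

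From time $t_1$, use (4.5) with $N=n+1$, and let $q$ solve (4.4). Both coordinates of $q$ have derivative $L(q_{n+1}-q_n)$, which is constantly $-L/\alpha$. Thus $q$ reaches $(1/\alpha,0)$ in finite time. From then on take $\Phi=0$, so that $q$ decays like $e^{-Lt}$. Choose a later time $t_*$ with $|q(t_*)|\,r(t_*)\le\varepsilon/2$. Then
$$|x_{n+1}(t_0)|=|\langle p(t_1),x(t_1)\rangle|\le\frac{2r(t_1)}\alpha+|\langle q(t_*),x(t_*)\rangle|\le\varepsilon.$$
This proves the claim and completes the proof of Theorem 3.2. □

**Example 4.5** Let $A$ be the Laplacian on $L^2((\mathbb R/2\pi\mathbb Z)^3)$. By Legendre's three-square theorem, the values of $\lambda_i$ are the nonnegative integers not of the form $4^a(8b+7)$. All positive integers congruent to $1$ or $2$ modulo $4$ occur, so no gap between eigenvalues exceeds $3$. The numbers $111+128j$ and $112+128j$ do not occur, so infinitely many gaps equal $3$.

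If $L\le3/2$, the set $\mathcal G$ is infinite. Statement (a) of Theorem 3.2 then holds exactly when $r(t)\ge ce^{-\beta t}$ for some $c,\beta>0$. If $L>3/2$, then $\mathcal G=\{0\}$, and statement (a) holds exactly when $r(t)\ge ce^{Lt}$ for some $c>0$. □

# 5 Output Stability

In the parabolic case, consider the system
$$\dot x\in Ax+F(x),\qquad y=h(x). \tag{5.1}$$
Here $F$ is globally $L$-Lipschitz with nonempty closed bounded values, and $h:X\to\mathbb R^p$ is uniformly continuous. Solutions are taken on $[0,\infty)$. We use the stability notions of [10, Section 5].

**Definition 5.1** System (5.1) is *oGAS* if the following two conditions hold.

* For each $\varepsilon>0$ there is $\delta>0$ such that $|y(0)|\le\delta$ implies $|y(t)|\le\varepsilon$ for all $t\ge0$.
* Along every solution, $y(t)\to0$ as $t\to\infty$.

It is *oUGAS* if, in addition, the convergence is uniform over the solutions starting in any given bounded set.

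The following is an infinite-dimensional counterpart of [10, Proposition 5.3], and it uses relaxation in the same way. Its gap hypothesis holds for every $L$ if the gaps between eigenvalues are unbounded, as for the heat equation on a bounded interval.

**Proposition 5.2** *Suppose that $\mu_n$ is bounded for some $n\in\mathcal G$. Then (5.1) is oGAS if and only if it is oUGAS.*

*Proof.* Assume oGAS. Fix $\varepsilon>0$ and $R>0$, and take $\delta$ from Definition 5.1. By time invariance, it suffices to find a time by which every solution starting in $B(0,R)$ has visited the set $\{|h|\le\delta\}$.

If there is no such time, there are solutions $x^j$, with forcings $f^j$, such that $|x^j(0)|\le R$ and $|h(x^j(t))|>\delta$ on $[0,j]$. By Gronwall's inequality, $x^j$ and $f^j$ are uniformly bounded on bounded intervals. By (2.2) and the compactness of $S(1)$, we may pass to a subsequence such that $f^j\rightharpoonup f$ in $L^2_{\rm loc}$ and $x^j\to z$ locally uniformly on $[1,\infty)$. Then $(z(1+\cdot),f(1+\cdot))$ is a pair.

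For $b>1$, the functional
$$g\mapsto\int_1^bd\big(g(t),\operatorname{clco}F(z(t))\big)\,dt$$
is convex and continuous on $L^2$, hence weakly lower semicontinuous. Its value at $f^j$ is at most $L\int_1^b|x^j-z|$, so it vanishes at $f$. Thus $z(1+\cdot)$ is a relaxed solution along which $|h|\ge\delta$.

Since $\mu_n$ is bounded, Theorem 3.2 applies with any positive constant $r$. By the uniform continuity of $h$, a sufficiently small constant gives a solution $\gamma$ with $|h(\gamma(t))|\ge\delta/2$ for all $t$. This contradicts oGAS. The reverse implication is part of the definition. ∎
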